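# Generic Convergence of a Regularized Bundle Algorithm for Subanalytic Bilevel Programs with Non-Unique Lower Level Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe's bundle algorithm adds $\alpha\|x\|^2$ to a convex lower level problem with compact feasible sets and Slater points. Its convergence theorem requires strongly stable lower level solutions near the limit. We remove this requirement for subanalytic $C^2$ data under a transversality condition and a Morse condition, which hold after almost every linear perturbation of the two objectives. For small $\alpha$, the local minimizers of the regularized problem in a bounded region then lie on $C^1$ arcs issuing from the local solutions of the optimistic bilevel problem, one arc for each solution. If also the constant rank condition holds and the iterates are bounded, an explicit control of the parameters makes the whole sequence converge, with error $O(\alpha)$, to a Clarke stationary point of the optimistic problem. For a randomized variant, the limit is almost surely a strict local solution. The lower level solution need not be unique at the limit.

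**Keywords:** bilevel programming, Tikhonov regularization, bundle algorithm, Whitney stratification

## 1. Introduction

In a bilevel program a leader selects $y\in\mathbb R^m$, and a follower answers with an element $x\in\mathbb R^n$ of the solution set $\Psi(y)$ of
$$\min_x\{f(x,y): g(x,y)\le 0\}.\tag{1}$$
The leader's cost is $F(x,y)$. Throughout, $F$, $f$ and $g=(g_1,\dots,g_p)$ are of class $C^2$, and we write $z=(x,y)$ and $\nu=n+m$. If ties are broken in favor of the leader, we obtain the optimistic problem
$$\min\{F(z):z\in M_0\},\qquad M_0=\{(x,y):x\in\Psi(y)\}.\tag{2}$$
Local solutions of (2) are always understood with respect to both variables.

For a convex lower level, Dempe [8] replaces (1) by
$$\min_x\{f(x,y)+\alpha\|x\|^2: g(x,y)\le 0\},\tag{3}$$
which has a unique solution $x_\alpha(y)$ for $\alpha>0$. He applies a bundle algorithm to
$$\min_y\ G_\alpha(y):=F(x_\alpha(y),y)\tag{4}$$
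while $\alpha$ decreases. His main result [8, Theorem 5.5] asserts that the iterates have a stationary accumulation point. It assumes a constant rank condition (CR), a full rank condition (NE), and the strong second order condition (SSOC) on a region containing all stationary points. Thus $\Psi$ is single-valued and Lipschitz continuous near the limit. The behavior of the method without this property, and a valid rule for reducing $\alpha$, are left open in [8].

The closest later work is by Solla and Royset [22]. They avoid (CR) and (NE) by a double regularization and gradient sampling. They obtain Clarke stationarity under a second order condition which again makes the lower level solution unique, and a weaker property when the optimistic and pessimistic values agree near the limit. The methods of Chen, Li and So [5] and of Yang, Jiang and Yue [23] admit non-unique solutions, in settings where the leader's value function is locally Lipschitz continuous. Bai, Zeng and Zhang [2] compute C- and M-stationary points of the Karush-Kuhn-Tucker reformulation. When multipliers are not unique, even local minimizers of that reformulation need not be local solutions of (2) [9]. Global solutions of least-norm regularizations are studied in [16, 17], and generic properties of bilevel programs in [1, 14].

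Here we keep problem (4) unchanged and allow the limit to lie at a discontinuity of the value function. We assume convexity, compactness and Slater's condition as in [8]. We add subanalyticity and two conditions, (T) and (M), which hold for almost all linear perturbations of $f$ and $F$. The results are the following.

- For small $\alpha$ and bounded $y$, problem (4) reproduces every local solution of (2) with error $O(\alpha)$ and has no other local minimizers (Theorem 3.2). This holds although (3) breaks ties without regard to $F$.
- Under (CR) and explicit rules for $\alpha$ and the tolerances, every bounded sequence of iterates converges to a Clarke stationary point of (2), with error $O(\alpha)$. If (SSOC) holds at the limit, the stationarity condition of [8] is recovered (Theorem 5.1).
- With additional random trial points and a slow reduction of $\alpha$, the limit is almost surely a strict local solution of (2) (Theorem 5.2).

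Our hypotheses are not implied by those of [8]. Example 3.4 shows that a condition such as (T) is needed even under (SSOC).

The tools come from tame geometry [10]. Condition (M) and its genericity belong to stratified Morse theory [12, 18]; see [11] for related results in optimization. Theorem 2.5 is a metric regularity estimate in the spirit of [13], and Lemma 4.1 is a variant of the projection formula of [4]. Limits of gradients of tame families are investigated in [21].

## 2. Properties of the regularized feasible set

The following assumptions are in force throughout.

**(C)** For each $y\in\mathbb R^m$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are convex, and $\{x:g(x,y)\le0\}$ is compact.

**(MF)** For each $y\in\mathbb R^m$, some $x$ satisfies $g(x,y)<0$.

**(S)** The functions $F,f,g$ are subanalytic.

Assumption (S) covers polynomial, semialgebraic and real analytic data. Let $M_\alpha$ be the set of all $(x,y)$ such that $x$ solves (3). We study all these sets through the single set
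$$\Sigma=\Big\{(x,y,c): x\in\operatorname*{Argmin}_{x'}\{f(x',y)+c^Tx':g(x',y)\le0\}\Big\}.$$
By (C) and (MF), the lower level feasible sets are uniformly bounded for bounded $y$, the set $\Sigma$ is closed, and $x_\alpha(\cdot)$ is continuous for $\alpha>0$ (see [3] and [8, Theorem 2.1]). Define the linear maps
$$\iota_\alpha(x,y)=(x,y,2\alpha x),\qquad h_\alpha(x,y,c)=c-2\alpha x .$$

**Lemma 2.1.**

1. *For $\alpha\ge0$ we have $M_\alpha=\iota_\alpha^{-1}(\Sigma)$.*
2. *For $\alpha,\beta>0$ we have $\|x_\alpha(y)-x_\beta(y)\|\le|1-\beta/\alpha|\,\|x_\beta(y)\|$.*

**Proof:** Both $z\in M_\alpha$ and $\iota_\alpha(z)\in\Sigma$ mean that $x$ is feasible and that $\langle\nabla_xf(z)+2\alpha x,x'-x\rangle\ge0$ for all feasible $x'$. Adding these inequalities for $\alpha$ and $\beta$ and using the monotonicity of $\nabla_xf(\cdot,y)$ gives
$$\alpha\|x_\alpha-x_\beta\|^2\le(\alpha-\beta)\langle x_\beta,x_\beta-x_\alpha\rangle .\qquad\square$$

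*Example 2.2.* Take the lower level problem $\min_x\{xy:-1\le x\le1\}$ of [8, Example 2.2], and let $F=(x-\frac12)^2+y^2$. Problem (2) has the solution $(\frac12,0)$ with value $0$, and $\Psi(0)=[-1,1]$.

The pointwise limit of $G_\alpha$ is at least $\frac14$ everywhere, and so is the optimistic value function for $y\ne0$. Nevertheless, $M_\alpha$ contains the segment $y=-2\alpha x$, $|x|\le1$, and (4) is solved by
$$(x,y)=(1+4\alpha^2)^{-1}\big(\tfrac12,-\alpha\big).$$
These points approach the solution of (2) at a distance of exact order $\alpha$. After small linear perturbations of $f$ and $F$, the solution still lies inside a segment of lower level solutions. Hence such perturbations restore neither (SSOC) nor the continuity of the value function. □

We call a set or map *tame* if it is globally subanalytic. By (S), the data are tame on compact boxes. We use the following facts from [10].

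- (a) Sets and maps described by first order formulas in terms of tame ones are tame.
- (b) For each finite $r$, a tame set has a finite Whitney stratification into tame $C^r$ manifolds, on each of which a given tame map is continuous.
- (c) A nonempty tame set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$. Tame maps do not raise dimension, and injective ones preserve it.
- (d) (Hardt) Let $A\subseteq B$ be tame and let $\pi:B\to\mathbb R^n$ be tame and continuous. Then $\mathbb R^n$ has a finite tame partition over each member of which $\pi$ is topologically trivial, compatibly with $A$.
- (e) A positive tame function of $\alpha\in(0,\alpha_0]$ exceeds $\alpha^N$ for some $N$ and all small $\alpha$.

In a Whitney stratification, the relative frontier of a stratum consists of strata of smaller dimension. Moreover, suppose that $\sigma_k\in S'$ and $\sigma_k'\in S$ tend to $\bar\sigma\in S$ and that the tangent spaces $T_{\sigma_k}S'$ tend to $\tau$. Then $\tau$ contains $T_{\bar\sigma}S$ and all accumulation points of $(\sigma_k-\sigma_k')/\|\sigma_k-\sigma_k'\|$. These are Whitney's conditions, and they also hold for $S'=S$.

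The map $(x,y,c)\mapsto(y,c-2x)$ is injective on $\Sigma$, because $x$ is the unique feasible minimizer of $x'\mapsto f(x',y)+(c-2x)^Tx'+\|x'\|^2$. Hence bounded tame parts of $\Sigma$ have dimension at most $\nu$.

Let $\mathcal T(\sigma)$ consist of the limits of $T_{\sigma_k}\Sigma$, where $\sigma_k\to\sigma$ and $\Sigma$ is a $\nu$-dimensional $C^2$ manifold near each $\sigma_k$. Put
$$E(\sigma)=\bigcap_{\tau\in\mathcal T(\sigma)}\tau .$$
In a $C^2$ Whitney stratification of an open part of $\Sigma$, the $\nu$-dimensional strata are open in $\Sigma$ and dense among these manifold points. So $\mathcal T(\sigma)$ can be computed from these strata, and $T_\sigma S\subseteq E(\sigma)$ for $\sigma\in S$.

The next assumption replaces (SSOC) and (NE). It concerns the lower level only.

**(T)** For each $R\in\mathbb N$ there are a bounded open tame set $\Omega$ containing $K=\{(x,y,0)\in\Sigma:\|y\|\le R\}$ and a finite tame $C^2$ Whitney stratification of $\Sigma\cap\Omega$ such that, for every stratum $S$:

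- (T1) $h_0(T_\sigma S)=\mathbb R^n$ at all $\sigma\in S$ with $c=0$.
- (T2) Each limit of tangent spaces of $S$ at a point of $\Omega\cap\{c=0\}$ is also attained along a sequence in $S\cap\{c=0\}$ tending to that point.
- (T3) The orthogonal projector onto $E(\sigma)$ is continuous on $S$.

**Proposition 2.3.**

1. *For almost every $c\in\mathbb R^n$, the problem with lower level objective $f(x,y)+c^Tx$ satisfies (T).*
2. *The unperturbed problem satisfies (T) if $f,g\in C^3$ and the following holds at every point of $M_0$: the gradients $\nabla_xg_i$, $i\in I$, are linearly independent, and*
$$\begin{pmatrix}\nabla^2_{xx}L&\nabla_x^Tg_J&\nabla^2_{yx}L\\ \nabla_xg_I&0&\nabla_yg_I\end{pmatrix}$$
*has full row rank. Here $L=f+\lambda^Tg$, $I$ is the active set, and $J$ is the support of the multiplier $\lambda$.*

The rank condition in the second assertion is (NE) of [8] at $\alpha=0$. It holds in Example 2.2.

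**Proof:** 1. Cover $\Sigma$ by an increasing sequence of open balls $\Omega$. By (a) and (b), each $\Sigma\cap\Omega$ has a $C^{\nu+1}$ Whitney stratification satisfying (T3). By Sard's theorem, almost every $c$ is a regular value of $h_0$ on all strata.

For a stratum $S$ let $A=\{(\sigma,T_\sigma S):\sigma\in S\}$, where subspaces are represented by their projectors. Apply (d) to $A\subseteq\operatorname{cl}A$ and the map $h_0(\sigma)$. Over the interior $U$ of a member of the partition, this pair is homeomorphic to $U\times Z'\subseteq U\times Z$. Since $U$ is open, $Z'$ is dense in $Z$. Hence, for almost every $c$, the fiber of $A$ over $c$ is dense in that of $\operatorname{cl}A$.

Adding $c^Tx$ to $f$ translates $\Sigma$ by $(0,0,-c)$. The two properties just obtained then become (T1) and (T2).

2. Let $\Omega$ be a finite union of balls covering $K$ such that linear independence persists on $\Sigma\cap\Omega$. As strata take the connected components of the sets on which $(I,J)$ is constant.

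Near a point with index sets $(I,J)$, the map $(z,\lambda_I)\mapsto(z,-\nabla_xL)$ is a $C^2$ embedding. It carries the set
$$g_i=0\ \ (i\in J),\qquad \lambda_i\ge0,\ g_i\le0,\ \lambda_ig_i=0\ \ (i\in I\setminus J)$$
onto $\Sigma$. The functions $g_I,\lambda_{I\setminus J}$ are part of a local coordinate system, in which the strata are open orthants of coordinate subspaces. Therefore the stratification is a Whitney stratification and $E(\sigma)=T_\sigma S$. This gives (T3).

At points with $c=0$, the rank condition says that $c=-\nabla_xL$ can be included in the same coordinate system. This gives (T1). Setting these additional coordinates to zero does not change the stratum of a point, which gives (T2). □

From now on assume (T), and fix $R$ together with its stratification. By (T1), Whitney's conditions and the compactness of $K$, there is $\rho>0$ with the following property. If $\sigma\in\Sigma$, $\operatorname{dist}(\sigma,K)\le\rho$ and $0\le\alpha\le\rho$, then $\sigma$ lies in some stratum $S$ and
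$$h_\alpha\big(\{t\in T_\sigma S:\|t\|\le1\}\big)\supseteq\{v\in\mathbb R^n:\|v\|\le\rho\}.\tag{5}$$
Choose $\alpha_0\in(0,\rho]$ such that $\operatorname{dist}(\iota_\alpha(z),K)\le\rho/2$ whenever $z\in M_\alpha$, $\|y\|\le R$ and $\alpha\le\alpha_0$. We shall decrease $\alpha_0$ when necessary.

Write $S_\alpha=\iota_\alpha^{-1}(S)$ for a stratum $S$, and $\tau^\alpha=\iota_\alpha^{-1}(\tau)$ for a subspace $\tau$. By (5), near the points just considered, each nonempty $S_\alpha$ is a $C^2$ manifold of dimension $\dim S-n$ with tangent spaces $(T_\sigma S)^\alpha$. Since kernels of surjective linear maps vary continuously,
$$\tau_k\to\tau,\quad h_0(\tau)=\mathbb R^n,\quad\alpha_k\to0\qquad\Longrightarrow\qquad\tau_k^{\alpha_k}\to\tau^0 .\tag{6}$$

**Lemma 2.4.** *Let $0\le\alpha_k\to0$ and $S'_{\alpha_k}\ni z_k\to\bar z\in S_0$ with $\|\bar y\|\le R$. Along a subsequence, the spaces $T_{z_k}S'_{\alpha_k}$ converge to a subspace $V$ such that:*

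1. *$V\supseteq T_{\bar z}S_0$.*
2. *$V$ is a limit of tangent spaces of $S'_0$ at points tending to $\bar z$.*
3. *$V$ contains all accumulation points of $(z_k-z_k')/\|z_k-z_k'\|$ whenever $S_{\alpha_k}\ni z_k'\to\bar z$ and $z_k'\ne z_k$.*

**Proof:** Pass to a subsequence along which the tangent spaces of $S'$ at $\iota_{\alpha_k}(z_k)$ converge to some $\tau$. Then $\tau\supseteq T_{(\bar z,0)}S$, so (T1) and (6) give convergence to $V=\tau^0$ and the first assertion. The second follows from (T2) and (6).

If $e$ is an accumulation point as in the third assertion, then $(e,0)$ is an accumulation point of the normalized vectors $\iota_{\alpha_k}(z_k)-\iota_{\alpha_k}(z_k')$. Hence $(e,0)\in\tau$, that is, $e\in V$. □

Although the functions $x_\alpha(\cdot)$ tend to the least-norm solution, their graphs approximate all of $M_0$.

**Theorem 2.5.** *Under (T) there are $\alpha_0,C>0$ such that $\operatorname{dist}(z,M_\beta)\le C|\alpha-\beta|$ for all $\alpha,\beta\in[0,\alpha_0]$ and all $z\in M_\alpha$ with $\|y\|\le R$.*

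**Proof:** Put $\sigma_0=\iota_\alpha(z)$, and let $\sigma$ minimize $\|h_\beta(\cdot)\|+\frac\rho2\|\cdot-\sigma_0\|$ on the closed set $\Sigma$. Comparison with $\sigma_0$ gives
$$\|\sigma-\sigma_0\|\le4|\alpha-\beta|\,\|x\|/\rho .$$
Hence (5) applies at $\sigma$ if $\alpha_0$ is small.

If $h_\beta(\sigma)\ne0$, choose $t\in T_\sigma S$ with $h_\beta(t)=-h_\beta(\sigma)/\|h_\beta(\sigma)\|$ and $\|t\|\le1/\rho$. Along a curve in $S$ with initial velocity $t$, the minimized function has one-sided derivative at most $-\frac12$, which is impossible. Thus $h_\beta(\sigma)=0$, and $\sigma=\iota_\beta(z')$ for some $z'\in M_\beta$. □

## 3. The local minimizers of the regularized problem

Convergence of the feasible sets does not exclude additional local minimizers of (4). To exclude them we need a condition on $F$.

Call $z\in S_\alpha$ a *critical point* of $M_\alpha$ if $\nabla F(z)\perp T_zS_\alpha$. Call $z\in M_\alpha$ *B-stationary* if
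$$\liminf_{M_\alpha\ni z'\to z}\frac{F(z')-F(z)}{\|z'-z\|}\ge0 .$$
Local minimizers of $F$ on $M_\alpha$ are B-stationary, and B-stationary points are critical. For $\alpha>0$, a point $z\in M_\alpha$ minimizes $F$ locally on $M_\alpha$ if and only if $y$ minimizes $G_\alpha$ locally.

**(M)** For each $R$, the stratification in (T) has the following properties at every critical point $\bar z\in S_0$ of $M_0$:

- (M1) The Hessian of $F|_{S_0}$ at $\bar z$ is nonsingular.
- (M2) $\nabla F(\bar z)$ is not orthogonal to any limit at $\bar z$ of tangent spaces of $S'_0$, where $S'\ne S$.
- (M3) No other critical point of $M_0$ has the value $F(\bar z)$.

**Proposition 3.1.** *If (T) holds, then $F(z)+a^Tz$ satisfies (M) for almost every $a\in\mathbb R^\nu$.*

**Proof:** It suffices to consider one $R$. For $S_0\neq\emptyset$, the set
$$N_S=\{(z,a):z\in S_0,\ \nabla F(z)+a\perp T_zS_0\}$$
is a tame $C^1$ manifold of dimension $\nu$. The kernel of the derivative of its projection $(z,a)\mapsto a$ is the kernel of the Hessian in (M1). Sard's theorem gives (M1) for almost every $a$.

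Suppose that (M2) fails at $\bar z$ along $z_k\in S'_0$. Let $P_k$ be the projector onto $T_{z_k}S'_0$. Then the points $(z_k,\,a-P_k(\nabla F(z_k)+a))\in N_{S'}$ converge to $(\bar z,a)\notin N_{S'}$. By (c), such vectors $a$ form a null set.

Finally, two distinct nondegenerate critical points depend on $a$ locally as $C^1$ functions $z(a)$ and $z'(a)$. The difference of their values has gradient $z(a)-z'(a)\ne0$, so it vanishes only on a null set. Countably many such local descriptions cover all pairs, and (M3) follows. □

**Theorem 3.2.** *Let (C), (MF), (S), (T) and (M) hold, and fix $R\in\mathbb N$. There are $\alpha_0>0$ and finitely many $C^1$ arcs $\alpha\mapsto z_i(\alpha)\in M_\alpha$, $0\le\alpha\le\alpha_0$, with pairwise distinct values $F(z_i(0))$, such that for every $\alpha\in[0,\alpha_0]$:*

1. *Each critical point of $M_\alpha$ with $\|y\|\le R$ is one of the points $z_i(\alpha)$.*
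2. *The point $z_i(\alpha)$ is a local minimizer of $F$ on $M_\alpha$ if and only if $z_i(0)$ is a local solution of (2). In that case both are strict.*
3. *If $z_i(\alpha)$ is B-stationary, then so is $z_i(0)$.*

**Proof:** *Construction of the arcs.* Let $\bar z\in S_0$ be critical with $\|\bar y\|\le R$. By (T1) and the implicit function theorem, the manifolds $S_\alpha$ are parametrized near $\bar z$ by a map $\gamma(u,\alpha)$ of class $C^2$ with $\gamma(0,0)=\bar z$. Put $\varphi=F\circ\gamma$. By (M1), the solutions of $\nabla_u\varphi=0$ near the origin form a $C^1$ arc $u(\alpha)$. Set $z(\alpha)=\gamma(u(\alpha),\alpha)$.

Now let $0\le\alpha_k\to0$, and let critical points $z_k$ of $M_{\alpha_k}$ converge to any $\bar z\in S_0$ with $\|\bar y\|\le R$. Consider a subsequence with $z_k\in S'_{\alpha_k}$ for a fixed stratum $S'$, and take $V$ from Lemma 2.4. Then $\nabla F(\bar z)\perp V$. The first assertion of that lemma shows that $\bar z$ is critical. The second assertion and (M2) show that $S'=S$. Hence $z_k=z(\alpha_k)$ for all large $k$.

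By compactness, $M_0$ has only finitely many critical points with $\|y\|\le R$, and their arcs satisfy assertion 1. Their values are distinct by (M3). The same argument shows that each such $\bar z$ has a neighborhood in which $z(\alpha)$ is the only critical point of $M_\alpha$, for all small $\alpha\ge0$. In particular, a local minimum at $z(\alpha)$ is strict, since nearby points with the same value would be local minimizers too.

*Local solutions persist.* Let $\bar z$ be a local solution of (2). Choose a small closed ball $U$ around $\bar z$ such that $\bar z$ is the only minimizer of $F$ on $M_0\cap U$, and let $w_\alpha$ minimize $F$ on $M_\alpha\cap U$. Since $F(w_\alpha)\le F(z(\alpha))$ and $\Sigma$ is closed, $w_\alpha\to\bar z$ as $\alpha\to0$. For small $\alpha$, the point $w_\alpha$ is therefore a local minimizer on $M_\alpha$, and so $w_\alpha=z(\alpha)$.

*No local minimizers or B-stationary points are created.* It remains to exclude a sequence $\alpha_k\to0$ such that, with $z_k=z(\alpha_k)$, one of the following holds:

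- (i) all $z_k$ are local minimizers, but $\bar z$ is not;
- (ii) all $z_k$ are B-stationary, but $\bar z$ is not.

The limit spaces in (M2) form a compact set. Hence there is $\kappa>0$ such that the projection of $\nabla F(\bar z)$ onto each of them has norm at least $\kappa$. Put $\vartheta=0$ in case (i), and choose $\vartheta\in(0,\kappa)$ sufficiently small in case (ii). In both cases there are points $q\in M_0$ arbitrarily close to $\bar z$ with
$$F(q)+\vartheta\|q-\bar z\|<F(\bar z).$$
Consider the sets
$$D_k=\{z\in M_{\alpha_k}\setminus\{z_k\}:\ F(z)+\vartheta\|z-z_k\|\le F(z_k)\}.$$
For large $k$, the point $z_k$ is not an accumulation point of $D_k$. This follows from strict minimality in case (i) and from B-stationarity in case (ii). Thus $D_k$ is closed.

By Theorem 2.5, each point $q$ as above is a limit of points of $M_{\alpha_k}$, and these eventually belong to $D_k$. Consequently, if $w_k$ is a point of $D_k$ nearest to $z_k$, then $w_k\to\bar z$.

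Passing to a subsequence and using Lemma 2.4, we may assume that
$$w_k\in S'_{\alpha_k},\qquad T_{w_k}S'_{\alpha_k}\to V,\qquad e_k:=\frac{w_k-z_k}{\|w_k-z_k\|}\to e\in V .$$

We claim that $S'\ne S$. In case (i), the matrices $\nabla^2_{uu}\varphi(u(\alpha_k),\alpha_k)$ are positive semidefinite, so their limit is positive definite by (M1). Then $\varphi(\cdot,\alpha_k)$ is strictly convex on a fixed neighborhood of $0$, which excludes $w_k\in S_{\alpha_k}$. In case (ii), we have $\langle\nabla F(\bar z),e\rangle\le-\vartheta<0$, which excludes $V=T_{\bar z}S_0$. This proves the claim. By Lemma 2.4, the projection $b$ of $\nabla F(\bar z)$ onto $V$ therefore satisfies $\|b\|\ge\kappa$.

Let $P_k$ be the projector onto $T_{w_k}S'_{\alpha_k}$. The point $w_k$ locally minimizes $\|z-z_k\|$ on the manifold $S'_{\alpha_k}$ subject to the inequality defining $D_k$. The projected gradient of this constraint tends to $b+\vartheta e\neq0$. Hence, for large $k$, there is a Lagrange multiplier $\mu_k\ge0$ with
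$$(1+\mu_k\vartheta)P_ke_k+\mu_kP_k\nabla F(w_k)=0 .\tag{7}$$
Since $P_ke_k\to e\ne0$, we have $\mu_k>0$, so the constraint is active. Dividing it by $\|w_k-z_k\|$ and passing to the limit gives
$$\langle\nabla F(\bar z),e\rangle=-\vartheta .$$
On the other hand, (7) implies $e=-b/\|b\|$. Thus
$$\langle\nabla F(\bar z),e\rangle=-\|b\|\le-\kappa<-\vartheta .$$
This contradiction proves assertions 2 and 3 for small $\alpha_0$. □

The theorem requires neither (CR) nor uniqueness of the lower level solutions or multipliers.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let global minimizers $y_\alpha$ of $G_\alpha$ exist and remain bounded as $\alpha\searrow0$. Then (2) has a unique global solution $\bar z$, and $(x_\alpha(y_\alpha),y_\alpha)=\bar z+O(\alpha)$.*

**Proof:** By Theorem 2.5, each point of $M_0$ is a limit of points of $M_\alpha$. Hence all accumulation points of $(x_\alpha(y_\alpha),y_\alpha)$ solve (2). By (M3), applied with large $R$, there is only one solution. Theorem 3.2 gives the rate. □

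Neither (T) nor (M) can be omitted.

*Example 3.4.* Let
$$f=(x_1-y-1)^2+(x_2-y-2)^2,\qquad F=2x_1-2x_2-y+y^2/2,$$
with constraints $i\le x_i\le y^2+3$ for $i=1,2$. Then $x_{\alpha,i}(y)=\max\{i,(y+i)/(1+\alpha)\}$. The derivative of $G_\alpha$ equals $y-1$ outside $[\alpha,2\alpha]$ and $y-1+2/(1+\alpha)$ inside. Thus $y=\alpha$ is a strict local minimizer for $0<\alpha<\frac12$. Its limit $0$ is not stationary for $G_0(y)=-2-y+y^2/2$.

Here (SSOC) and (CR) hold everywhere, and (NE) holds for all $\alpha>0$. But (NE) fails at $\alpha=0$, $y=0$. The proof of the second assertion of [8, Theorem 5.5] uses upper semicontinuity of $\partial_yx_\alpha(y)$ with respect to $(\alpha,y)$. The example shows that this step needs an additional hypothesis at $\alpha=0$. A related failure of a penalty method is described in [23]. □

*Example 3.5.* Let $f=x^2/2-xy$ with $-1\le x\le1$, and let $F=x-y+y^3$. Condition (T) holds by Proposition 2.3, but (M) fails. Near zero, $G_\alpha(y)=y^3-2\alpha y/(1+2\alpha)$. Its local minimizer $\sqrt{2\alpha/(3+6\alpha)}$ tends to a point which is not a local solution, and the distance is not $O(\alpha)$. □

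## 4. A bundle algorithm with an explicit control of $\alpha$

To apply a bundle method we retain one further assumption of [8].

**(CR)** For each $\alpha\ge0$ and $z\in M_\alpha$, every subfamily of the gradients $\nabla_xg_i$ of the constraints active at $z$ has constant rank near $z$.

Then $x_\alpha(\cdot)$ is locally Lipschitz continuous for $\alpha>0$ [19]. Let $\partial$ denote Clarke's generalized gradient or Jacobian [6]. A point $y$ is *stationary* for $G_\alpha$ if $0\in\partial G_\alpha(y)$. It is *$\varepsilon$-optimal* if
$$\operatorname{conv}\bigcup_{\|y'-y\|\le\varepsilon}\partial G_\alpha(y')$$
contains a vector of norm at most $\varepsilon$.

We use parameters $\alpha_s>0$ and $\varepsilon_s\ge0$ with
$$\alpha_s\to0,\qquad \varepsilon_s/\alpha_s^N\to0\ \text{ for every }N,\tag{8}$$
$$\alpha_{s+1}/\alpha_s\to1.\tag{9}$$
One choice is $\alpha_s=1/s$ and $\varepsilon_s=2^{-s}$. Apart from these rules and the freedom in Step 2, the following method is the prototype algorithm of [8].

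**Bundle algorithm:**

*Step 1:* Choose $y^0$ and set $s:=1$.

*Step 2:* Choose $u^s$ with $G_{\alpha_s}(u^s)\le G_{\alpha_s}(y^{s-1})$, for instance $u^s=y^{s-1}$.

*Step 3:* Starting at $u^s$, compute an $\varepsilon_s$-optimal point $y^s$ of $G_{\alpha_s}$ with $G_{\alpha_s}(y^s)\le G_{\alpha_s}(u^s)$. Put $z^s=(x_{\alpha_s}(y^s),y^s)$, increase $s$ by one, and return to Step 2.

In [8], Step 3 is carried out by the bundle method of [15]. The descent method of [7] is an alternative which needs only gradients at randomly drawn points. Our analysis does not depend on this choice. As in [8], we consider runs which produce a bounded sequence.

In the next two lemmas, (CR) and (T) are assumed. For an $n\times m$ matrix $J$, write $\operatorname{gph}J=\{(Jd,d):d\in\mathbb R^m\}$.

**Lemma 4.1.** *Let $0<\alpha\le\alpha_0$, and let $y$ be stationary for $G_\alpha$ with $\|y\|\le R$. Put $z=(x_\alpha(y),y)$ and $\sigma=\iota_\alpha(z)$. There are weights $t_0,\dots,t_m\ge0$ with sum one, matrices $J_j$ and spaces $\tau_j\in\mathcal T(\sigma)$ such that*
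$$\operatorname{gph}J_j=\tau_j^\alpha,\qquad \nabla_yF(z)+\sum_{j=0}^mt_jJ_j^T\nabla_xF(z)=0.\tag{10}$$
*Consequently $\nabla F(z)\perp E(\sigma)^\alpha$, and $z$ is a critical point of $M_\alpha$.*

**Proof:** If $\dim S<\nu$, then $S_\alpha$ has dimension less than $m$ near $z$. Hence, for almost every $y'$ near $y$, the function $x_\alpha$ is differentiable at $y'$ and $\sigma'=\iota_\alpha(x_\alpha(y'),y')$ lies in a $\nu$-dimensional stratum. At such points, $\operatorname{gph}\nabla x_\alpha(y')\subseteq(T_{\sigma'}\Sigma)^\alpha$.

Null sets may be ignored in forming the generalized gradient [6, Theorem 2.5.1]. So $\partial G_\alpha(y)$ is the convex hull of the vectors $\nabla_yF(z)+J^T\nabla_xF(z)$, where $J$ is a limit of these Jacobians. Each such $J$ satisfies $\operatorname{gph}J\subseteq\tau^\alpha$ for some $\tau\in\mathcal T(\sigma)$. Since $\tau$ contains the tangent space of the stratum through $\sigma$, (5) gives $\dim\tau^\alpha=m$. Hence the inclusion is an equality, and Carathéodory's theorem yields (10).

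If $(d_x,d_y)\in E(\sigma)^\alpha$, then $d_x=J_jd_y$ for all $j$. Multiplying (10) by $d_y$ gives $\langle\nabla F(z),(d_x,d_y)\rangle=0$. Criticality follows from $T_\sigma S\subseteq E(\sigma)$. □

**Lemma 4.2.** *For each integer $k\ge1$ there is $N$ such that the following holds for all small $\alpha>0$ and all $\varepsilon\le\alpha^N$. If $y$ is $\varepsilon$-optimal for $G_\alpha$ and $\|y\|\le R$, then $G_\alpha$ has a stationary point $\hat y$ with $\|\hat y\|\le R$ and*
$$\|(x_\alpha(y),y)-(x_\alpha(\hat y),\hat y)\|\le\alpha^k .$$

**Proof:** Fix $\alpha$. By upper semicontinuity of $\partial G_\alpha$, every accumulation point of $\varepsilon$-optimal points, as $\varepsilon\to0$, is stationary. Compactness and the continuity of $x_\alpha$ show that the conclusion holds for some $\varepsilon\in(0,1]$, and hence for all smaller ones. The supremum of these $\varepsilon$ is a positive tame function of $\alpha$ by (a). Now apply (e). □

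## 5. Convergence of the bundle algorithm

A point $\bar z\in M_0$ is *Clarke stationary* for (2) if $-\nabla F(\bar z)$ belongs to Clarke's normal cone to $M_0$ at $\bar z$. This necessary optimality condition does not require $\Psi(\bar y)$ to be a singleton.

**Theorem 5.1.** *Let (C), (MF), (CR), (S) and (T) hold. Let the algorithm, with parameters satisfying (8), produce a bounded sequence $\{y^s\}$.*

1. *Every accumulation point $\bar z$ of $\{z^s\}$ is a critical point of $M_0$. If $\Psi=\{x_0(\cdot)\}$ is single-valued and Lipschitz continuous near $\bar y$, then*
$$0\in\{\nabla_yF(\bar z)+J^T\nabla_xF(\bar z):J\in\partial x_0(\bar y)\}.\tag{11}$$
2. *If (M) and (9) also hold, then the whole sequence converges to a Clarke stationary point $\bar z$ of (2), and*
$$\|z^s-\bar z\|=O(\alpha_s).$$
3. *In the situation of assertion 2, if $y^s$ is a local minimizer of $G_{\alpha_s}$ for infinitely many $s$, then $\bar z$ is a strict local solution of (2). If $z^s$ is B-stationary on $M_{\alpha_s}$ for infinitely many $s$, then $\bar z$ is B-stationary for (2).*

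Inclusion (11) is the conclusion of [8, Theorem 5.5]. The Lipschitz property preceding it holds under (SSOC) at $\bar z$ [19]. Assertions 2 and 3 do not use that property.

**Proof:** Choose $R\in\mathbb N$ with $\|y^s\|\le R$ for all $s$. By Lemma 4.2, for large $s$ there are $\hat z^s\in M_{\alpha_s}$ such that $\hat y^s$ is stationary for $G_{\alpha_s}$, $\|\hat y^s\|\le R$ and $\|\hat z^s-z^s\|\le\alpha_s$. These points are critical by Lemma 4.1.

1. Let $\hat z^s\to\bar z$ along a subsequence. Then $\bar z\in M_0$, and $\bar z$ is critical by Lemma 2.4.

Suppose that $x_0$ is Lipschitz continuous near $\bar y$. Write (10) at $\hat z^s$ with data $t_j^s,J_j^s,\tau_j^s$. Passing to a further subsequence, we have $t_j^s\to t_j$ and $\tau_j^s\to\tau_j\in\mathcal T(\bar z,0)$. By (6), $\operatorname{gph}J_j^s\to\tau_j^0$.

By (T2) and (6), for every $\tau\in\mathcal T(\bar z,0)$,
$$\tau^0\text{ is a limit at }\bar z\text{ of tangent spaces of }M_0\text{ at points where }M_0\text{ is a }C^2\text{ manifold.}\tag{12}$$
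At these points the Lipschitz function $x_0$ is differentiable, and the tangent space is the graph of its Jacobian. The Jacobians are bounded, so $\tau_j^0=\operatorname{gph}J_j$ for some $J_j\in\partial x_0(\bar y)$. Convergence of the graphs now implies $J_j^s\to J_j$. Passing to the limit in (10) gives (11) with $J=\sum_jt_jJ_j$.

2. By Theorem 3.2, $\hat z^s=z_{i(s)}(\alpha_s)$ for some index $i(s)$. Hence
$$\|z^s-z_{i(s)}(0)\|=O(\alpha_s).\tag{13}$$
Steps 2 and 3, Lemma 2.1 and (9) give
$$F(z^s)\le G_{\alpha_s}(y^{s-1})\le G_{\alpha_{s-1}}(y^{s-1})+O(|1-\alpha_{s-1}/\alpha_s|)=F(z^{s-1})+o(1).$$
Thus $F(z_{i(s)}(0))\le F(z_{i(s-1)}(0))+o(1)$. There are finitely many values $F(z_i(0))$, and they are distinct. So $F(z_{i(s)}(0))$ is eventually nonincreasing, and $i(s)$ is eventually equal to a fixed index $i$. Now (13) gives convergence to $\bar z=z_i(0)$ at the asserted rate.

The points $\sigma_s=\iota_{\alpha_s}(z_i(\alpha_s))$ lie in the stratum of $\bar\sigma=(\bar z,0)$. By (T3) and (6), $E(\sigma_s)^{\alpha_s}\to E(\bar\sigma)^0$. Lemma 4.1 therefore yields
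$$\nabla F(\bar z)\perp E(\bar\sigma)^0=\bigcap_{\tau\in\mathcal T(\bar\sigma)}\tau^0 .$$
Clarke's tangent cone to the closed set $M_0$ at $\bar z$ is the inner limit of the tangent cones at neighboring points [20, Theorem 6.26]. By (12), it is contained in each $\tau^0$. Hence $-\nabla F(\bar z)$ belongs to its polar, which is Clarke's normal cone.

3. For large $s$, the points $z^s$ in question are critical and close to $z_i(0)$. They therefore equal $z_i(\alpha_s)$, and Theorem 3.2 applies. □

Example 2.2 shows that the order $\alpha_s$ cannot be improved. The proof uses the bound $\varepsilon_s\le\alpha_s^N$ for only one exponent $N$; rule (8) avoids having to know it.

Clarke stationarity can be a weak condition at corners of $M_0$, and Step 3 need not produce local minimizers. A suitable choice in Step 2 removes this drawback. In the *randomized variant* we take
$$\alpha_{2j}=\alpha_{2j+1}=1/\ln(j+2),\qquad\varepsilon_s=1/s,$$
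so that (8) and (9) hold. For even $s$ we set $u^s=y^{s-1}$. For odd $s$ we draw a point $v^s$ which, conditionally on the past, is uniformly distributed in the ball of radius $\alpha_s$ around $y^{s-1}$. Then $u^s$ is whichever of $v^s$ and $y^{s-1}$ has the smaller value of $G_{\alpha_s}$.

**Theorem 5.2.** *Let (C), (MF), (CR), (S), (T) and (M) hold. With probability one, if the sequence produced by the randomized variant is bounded, then it converges to a strict local solution $\bar z$ of (2), and $\|z^s-\bar z\|=O(\alpha_s)$.*

**Proof:** Fix $R\in\mathbb N$ and an arc $z(\alpha)=(x(\alpha),y(\alpha))$ of Theorem 3.2 such that $z(0)$ is not a local solution. There are countably many such choices. By the proof of Theorem 5.1, it suffices to show that the event
$$\mathcal A=\{\|y^s\|\le R\text{ for all }s,\text{ and }z^s\to z(0)\}$$
has probability zero.

By Theorem 3.2, $y(\alpha)$ is not a local minimizer of the continuous function $G_\alpha$ for small $\alpha>0$. So, for some $r>0$, the ball of radius $\alpha/2$ around $y(\alpha)$ contains a ball of radius $r$ on which $G_\alpha\le F(z(\alpha))-r$.

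The arc is tame, because $z(\alpha)$ is the only critical point of $M_\alpha$ in a fixed ball. Hence the supremum of these $r$ is a tame function of $\alpha$. By (e), we may take $r=\alpha^k$ for some integer $k\ge1$ and all small $\alpha$. Denote a corresponding ball by $B_\alpha$.

On $\mathcal A$, Lemmas 4.1 and 4.2 and Theorem 3.2 give $\|z^s-z(\alpha_s)\|\le\alpha_s^{k+1}$ for large $s$. In particular,
$$F(z^s)\ge F(z(\alpha_s))-O(\alpha_s^{k+1}).$$
If $v^s\in B_{\alpha_s}$, then Steps 2 and 3 give $F(z^s)\le F(z(\alpha_s))-\alpha_s^k$. On $\mathcal A$, this can therefore happen only finitely often.

On the other hand, on $\mathcal A$ we have $\|y^{s-1}-y(\alpha_s)\|\le\alpha_s/2$ for large odd $s$, since $\alpha_{s-1}=\alpha_s$. The sampling ball then contains $B_{\alpha_s}$, and the conditional probability of $v^s\in B_{\alpha_s}$ equals $\alpha_s^{(k-1)m}$. These probabilities have a divergent sum. By Lévy's conditional Borel-Cantelli lemma, $v^s\in B_{\alpha_s}$ occurs infinitely often almost surely on $\mathcal A$. Hence $\mathcal A$ has probability zero. □

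Propositions 2.3 and 3.1 now give a statement free of (T) and (M).

**Corollary 5.3.** *Let (C), (MF) and (S) hold, and let the rank condition in (CR) hold at all points with $g(x,y)\le0$. For almost every $c\in\mathbb R^n$, and for each such $c$ for almost every $a\in\mathbb R^\nu$, the problem with objectives $f+c^Tx$ and $F+a^Tz$ satisfies all assumptions on the data in Theorems 3.2, 5.1 and 5.2.*

## 6. Conclusions

For subanalytic problems satisfying (C), (MF) and the generic conditions (T) and (M), least-norm regularization approximates the optimistic bilevel problem. In bounded regions and for small $\alpha$, it neither loses nor creates local solutions. Under (CR), the rules (8) and (9) make every bounded run of the bundle algorithm converge with error $O(\alpha)$, without strong stability at the limit.

We have not estimated the threshold $\alpha_0$ or the number of inner iterations, and the logarithmic schedule makes Theorem 5.2 a qualitative result. Examples 3.4 and 3.5 show that the correspondence between local minimizers does not extend to all problems.
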